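# Beyond Regularity: The Certainty Equivalent Heuristic Has Bounded Revenue Loss for Every Bounded Distribution and Almost Every Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-regret guarantees for the certainty equivalent (CE) heuristic in online linear programming require a regular request distribution, and for continuous rewards they grow with the horizon $T$. We compare CE with the optimal online policy and show that, at typical capacities, both limitations can be removed.

Consider $m$ resources and i.i.d. accept/reject requests from any known distribution on $[0,1]^{m+1}$. We prove that, outside a $\delta$-fraction of the normalized capacity vectors in $[0,1]^m$, CE earns within a constant $C(m,\delta)$ of the optimal dynamic program, for all $T$ at once. The exceptional set depends on the distribution, but the constant does not. In particular, for every bounded distribution, the revenue loss of CE is bounded at almost every capacity. Atoms, gaps, singular components, arbitrary consumption vectors and arbitrary tie-breaking are all allowed.

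The proof certifies the decisions of CE by a martingale of dual prices. It combines the geometry of random bases of the fluid program with a square-function estimate from harmonic analysis.

*Key Words:* Certainty Equivalent Heuristic, Revenue Loss, Online Linear Programming, Network Revenue Management, Dynamic Programming

## 1 Introduction

In online linear programming (OLP), random requests arrive one at a time, and each must be accepted or rejected at once against a fixed inventory. The model includes the multisecretary problem, the online knapsack problem and quantity-based network revenue management. The optimal policy solves a dynamic program (DP) whose size is exponential in the number of resources. The usual substitute is the certainty equivalent (CE) heuristic, which re-solves a deterministic fluid program in every period.

The theory of CE has developed one class of distributions at a time. With finitely many request types, CE has bounded regret on non-degenerate instances (Jasin and Kumar, 2012). With continuous rewards, it has logarithmic regret under non-degeneracy and second-order growth (Bray, 2024; Balseiro et al., 2024). Chen and Wang (2025) removed both conditions for gap-free distributions with Hölder conditional reward laws. Their bounds range from $(\log T)^2$ to nearly $\sqrt T$.

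These results compare CE with a fluid or hindsight relaxation. As Chen and Wang note, the relaxation stands in for the less tractable quantity of interest, the *revenue loss* against the optimal online policy. The substitution has a cost: on smooth instances even the optimal policy has hindsight regret $\Omega(\log T)$ (Lueker, 1998; Bray, 2024). Regret bounds therefore leave a basic question open:

> *How much revenue is given up by running CE instead of the optimal policy, and how does the answer depend on the request distribution?*

We show that, at most capacities, the loss is bounded by a constant that does not depend on the distribution.

**Algorithmic contribution.** Theorem 3.1 covers every distribution with rewards and consumptions in $[0,1]$. Outside a set of normalized capacities of volume $\delta$, the revenue loss of the unmodified heuristic is at most $C(m,\delta)$ for every horizon. The constant does not involve the number of types, the smallest type probability, a density bound or a Hölder exponent. At these capacities, no online algorithm can improve on CE by more than this constant.

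**Table 1.** Guarantees for re-solving. In the first four rows, the constants depend on the instance.

| | Distributions | Capacities | Benchmark | Bound |
|---|---|---|---|---|
| Jasin and Kumar (2012) | finitely many types | non-degenerate | fluid | $O(1)$ |
| Bray (2024) | smooth, second-order growth | non-degenerate | hindsight | $O(\log T)$ |
| Chen and Wang (2025) | gap-free, Hölder | all | hindsight | $O((\log T)^2)$ or polynomial |
| Wang and Wang (2022) | smooth pricing model | non-boundary | DP | $O(1)$ |
| This work | all on $[0,1]^{m+1}$ | all but a $\delta$-fraction | DP | $C(m,\delta)$ |

**Insights on regularity.** Curvature of the fluid value function is costly for every online policy. Our analysis charges CE only for the *variation* of this curvature from one scale to the next, and only to second order. However irregular the distribution is, these charges are summable at almost every capacity.

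**Analytical methodology.** We build a martingale of dual prices that nearly supports every decision of CE. The difficulty is that the fluid value may be curved in some directions and almost flat in others. With arbitrary consumption vectors, these directions can change with both location and scale. We handle this by viewing a typical dual price as the intersection of the hyperplanes of $m$ random requests. One-dimensional covering arguments along the $m$ edges of this basis then control all directions together.

### 1.1 Related Literature

**Analysis of CE.** Besides the work above, Li and Ye (2022) analyze re-solving with an unknown distribution. Bumpensanti and Wang (2020) show that CE can lose $\Omega(\sqrt T)$ at degenerate capacities. Our result complements that of Chen and Wang (2025). They cover every capacity for a class of distributions, whereas we cover every bounded distribution at almost every capacity.

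**Uniform loss in OLP.** Modified policies attain bounded hindsight regret at all capacities when there are finitely many types (Arlotto and Gurvich, 2019; Bumpensanti and Wang, 2020; Vera and Banerjee, 2021). Their constants depend on the type distribution. Besbes et al. (2024), Jiang et al. (2022) and Zhang (2026) obtain polylogarithmic or polynomial rates for structured continuous classes.

**Comparison with the optimal policy.** The closest antecedent is Wang and Wang (2022). They prove bounded loss against the DP for re-solving in price-based revenue management, assuming a strongly concave revenue function with bounded third derivatives. Arlotto et al. (2026) compare re-solving with the DP in the knapsack problem with equal rewards. We know of no earlier bounded-loss guarantee for OLP with arbitrary bounded distributions.

**Tools.** Martingale multipliers and related dual bounds are classical (Rockafellar and Wets, 1976; Akan and Ata, 2009; Brown et al., 2010). The martingale property of the normalized inventory is central to Jasin and Kumar (2012). We use theorems of Dorronsoro (1985), Haussler (1995), and Wenocur and Dudley (1981). Our volume identity is a form of the zonotope volume formula (Shephard, 1974), and our treatment of exceptional points follows the Marcinkiewicz integral method (Stein, 1970).

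### 1.2 Organization

Section 2 gives the model and Section 3 the main results. Section 4 presents the two geometric facts behind them. Section 5 reduces the theorem to four further lemmas, and Section 6 concludes. The appendices prove all lemmas in full.

## 2 Problem Formulation

### 2.1 Model

There are $m$ resources with initial inventory $b\in\mathbb R^m_{\ge0}$. Periods are indexed by the time remaining, $n=T,\dots,1$. In period $n$ a request $z_n=(a_n,r_n)$ is drawn independently from a known distribution $F$. Accepting it earns $r_n$ and consumes $a_n$, and is allowed only if $a_n$ fits in the current inventory.

Let $V^{\rm DP}_T(b)$ be the supremum of the expected reward over feasible non-anticipating policies, and let $V^{\rm CE}_T(b)$ be the expected reward of CE. Our metric is the revenue loss
$$\mathrm{Loss}_T(b)=V^{\rm DP}_T(b)-V^{\rm CE}_T(b).$$

### 2.2 The Certainty Equivalent Heuristic

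For a normalized capacity $x\ge0$, the fluid program is
$$v(x)=\max\big\{\mathbb E[r\,\chi(a,r)]:\ \mathbb E[a\,\chi(a,r)]\le x,\ \ 0\le\chi\le1\big\}.\tag{1}$$
In period $n$, with inventory $b_n$, CE selects an optimal rule $\chi$ for $x=b_n/n$. It accepts $z_n$ with probability $\chi(z_n)$, provided the request fits. Any measurable, non-anticipating selection among optimal rules is allowed.

### 2.3 Assumptions

**Assumption 2.1.** $F$ is supported on $[0,1]^m\times[0,1]$.

Every bounded nonnegative distribution satisfies this after a change of units.

**Additional notation.** We encode free disposal by adding fictitious requests. With $\mathbf e_i$ the coordinate vectors, let $\bar F$ be $F$ plus a point mass of weight $2$ at each $(\mathbf e_i,0)$. For $\lambda\in\mathbb R^m$, put
$$f(\lambda)=\int(r-a\cdot\lambda)^+\,d\bar F=\mathbb E(r-a\cdot\lambda)^++2\sum_i\lambda_i^- .$$
For $x\in(0,2)^m$, raising a negative coordinate of $\lambda$ to zero strictly lowers $f(\lambda)+\lambda\cdot x$. Strong duality for (1) therefore gives
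$$v(x)=\min_{\lambda\in\mathbb R^m}\{f(\lambda)+\lambda\cdot x\}.\tag{2}$$
The set $\Lambda(x)$ of minimizers is the set of optimal dual prices, and it equals the superdifferential of $v$ at $x$. Writing $X(\lambda)=-\partial f(\lambda)$, we have $\lambda\in\Lambda(x)$ if and only if $x\in X(\lambda)$.

The *duality gap* $\Gamma(\lambda;x)=f(\lambda)+\lambda\cdot x-v(x)$ is nonnegative and convex in $\lambda$. For $\lambda'\in\Lambda(x)$, concavity of $v$ and convexity of $f$ give, respectively,
$$\Gamma(\lambda;x)\le\Gamma(\lambda;y)+(\lambda-\lambda')\cdot(x-y)\qquad\text{for }y\in(0,2)^m,\tag{3}$$
$$\Gamma(\lambda;x)\le(\lambda-\lambda')\cdot(x-y)\qquad\text{for }y\in X(\lambda).\tag{4}$$
We write $|\cdot|$ for the Euclidean norm, $B(d,h)$ for an open ball, and $\operatorname{osc}$ for supremum minus infimum.

## 3 Main Results

### 3.1 Achievable revenue loss

**Theorem 3.1 (Bounded revenue loss of CE).** *For every $m\ge1$ and $\delta\in(0,\frac12)$ there is a constant $C(m,\delta)$ with the following property. For every $F$ satisfying Assumption 2.1, there is a set $\mathcal G_F\subset[0,1]^m$ of volume at least $1-\delta$ such that*
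$$\mathrm{Loss}_T(b)\le C(m,\delta)$$
*for all $T\ge1$, all $d\in\mathcal G_F$, and all $b\ge0$ with $|b-Td|\le\sqrt T/\delta$.*

Applying the theorem with $\delta=2^{-k}$ for all $k\ge2$, and using the Borel–Cantelli lemma, gives the following.

**Corollary 3.2.** *Under Assumption 2.1, for almost every $d\in[0,1]^m$ and every sequence of inventories $b_T=Td+O(\sqrt T)$, we have $\sup_T\mathrm{Loss}_T(b_T)<\infty$.*

**Remark 3.1.** The window around $Td$ covers integer rounding of inventories and safety stock of order $\sqrt T$ around a point of $\mathcal G_F$.

**Remark 3.2.** Chen and Wang (2025) use the threshold rule of a dual solution at $b_n/(n-1)$. In their setting ties have probability zero, so this rule solves (1). Their policy is thus CE for horizon $T-1$, followed by one more period. Since $V^{\rm DP}_T\le V^{\rm DP}_{T-1}+1$, the theorem applies to it as well, with a larger constant.

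### 3.2 Fundamental limits

Known results show that two features of the theorem are necessary.

*Some capacities must be excluded.* Consider the multisecretary problem with rewards uniform on two separated intervals of equal length, and $b=T/2$. CE has hindsight regret $\Omega(\sqrt T)$, while another policy has polylogarithmic regret (Besbes et al., 2024; Chen and Wang, 2025, Proposition 4.6). The revenue loss of CE at this capacity is therefore $\Omega(\sqrt T)$.

*The benchmark cannot be the hindsight optimum.* For smooth non-degenerate instances, every policy has hindsight regret $\Omega(\log T)$ (Bray, 2024).

## 4 Does Irregularity Cause CE to Fail?

We first give the intuition. CE keeps the normalized inventory of each scarce resource a martingale. If the dual price were an affine function of that inventory, it would be a martingale too, and it would certify that CE is essentially optimal. With $n$ periods left, the normalized inventory has moved by about $n^{-1/2}$. What matters is thus how far the price map is from affine at that scale.

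Squared deviations from affinity are summable over scales for Lipschitz maps. This alone is not enough. In a direction where prices move with a small slope $\varepsilon$, a price error $w$ costs about $w^2/\varepsilon$. It can cost much more if a heavy group of requests is almost marginal. We need two geometric facts to rule this out at most capacities.

From now on, fix $\delta$. The letter $C$ denotes constants depending only on $m$ and $\delta$. Put
$$D=[\delta,1]^m,\qquad D'=[\delta/2,3/2]^m,\qquad R=4(1+2m)/\delta .$$
For $x\in D'$ we have $f(\lambda)+\lambda\cdot x\ge\frac\delta2\sum_i|\lambda_i|$. Hence all prices in $\Lambda(D')$ have norm at most $R$.

### 4.1 Price levels have thin preimages

**Lemma 4.1.** *Let $\varphi$ be an affine function of the price, let $t\in\mathbb R$, and let $0<h<\delta/2$. Let $Z_t$ be the set of $d\in D$ such that $\varphi$ takes values both strictly below and strictly above $t$ on $\Lambda(B(d,h))$. Then $\operatorname{vol}(Z_t)\le Ch$. The same bound holds for the set of $d\in D$ such that $\mathbb 1\{\varphi>0\}$ is not constant on $\Lambda(B(d,h))$.*

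### 4.2 Typical capacities have a frame

The second fact is a reverse inequality. If a small change of capacity moves a price coordinate, then that coordinate can be moved alone, in either direction and by any larger amount, at a comparable rate.

**Lemma 4.2.** *There are $K=K(m,\delta)\ge1$ and a compact set $G\subset D$ with $\operatorname{vol}(D\setminus G)\le\delta$ such that the following holds. Each $x\in G$ has a unique dual price $\lambda(x)$ and a basis of unit vectors $u_1,\dots,u_m$ whose dual basis $\alpha_1,\dots,\alpha_m$ satisfies $|\alpha_l|\le K$. Moreover, whenever $|\lambda|\le2R$ and $y\in X(\lambda)$:*

*(a) $|\lambda-\lambda(x)|\le K|y-x|$.*

*(b) If $|\alpha_l\cdot(\lambda-\lambda(x))|\ge s>0$ and $|s'|\ge s$, then $X(\lambda(x)+s'u_l)$ contains a point whose distance from $x$ is at most*
$$K|s'|\,\big(|y-x|/s\big)^{6/5}.$$

By (a), the map $\lambda(\cdot)$ is $K$-Lipschitz on $G$. The two lemmas are proved in Appendices A and B.

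## 5 Proof Outline

Let $h_j=2^{-j}$. A *cube of level $j$* is a half-open dyadic cube of side $h_j$ that meets $G$. For such a cube $I$, we write $kI$ for the closed concentric cube of side $kh_j$.

### 5.1 Affine approximation of prices

**Lemma 5.1.** *There are $j_1=j_1(m,\delta)$ and Borel functions $0\le E_j\le C$, for $j\ge j_1$, with $\sum_j\int E_j\le C$, such that the following holds. Every cube $I$ of level $j\ge j_1$ has an affine map $A_I$ with linear part $H_I$, and a norm $\|\cdot\|_I$ that may take the value $+\infty$, satisfying:*

*(i) $\Gamma(\lambda;x)\le C\|\lambda-A_I(x)\|_I^2+h_j^2E_j(x)$ for all $\lambda\in\mathbb R^m$ and $x\in3I$.*

*(ii) $\|\lambda(d)-A_I(d)\|_I^2\le h_j^2E_j(d)$ for $d\in G\cap I$.*

*(iii) For all vectors $e$ and $w$, we have $\|H_Iw\|_I+|H_Iw|\le C|w|$ and*
$$|e\cdot H_Iw|\le C|w|\,h_j^{-1}\operatorname{osc}_{G\cap7I}\big(e\cdot\lambda(\cdot)\big).$$

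*(iv) If $I'\subset I$ is a cube of level $j+1$, then $\|\cdot\|_I\le\|\cdot\|_{I'}$ and*
$$\|(H_{I'}-H_I)w\|_I^2\le\frac{C|w|^2}{\operatorname{vol}(I')}\int_{I'}(E_j+E_{j+1}).$$

This is proved in Appendix C.

### 5.2 Marginal requests

Fix $d\in G$ and a large $j$. Let $\mathcal C_j=\Lambda(B(d,j^2h_j))$, and let $\omega_j(a)$ be the oscillation of $a\cdot\lambda$ over $\lambda\in\mathcal C_j$. At level $j$, a request $(a,r)$ is called:

- *firm* if $|r-a\cdot\lambda(d)|>j^3\max\{\omega_j(a),h_j^4\}$;
- *tied* if it is not firm and $\omega_j(a)\le h_j^4$;
- *marginal* otherwise.

Separately, it is called *switching* if $\mathbb 1\{r>a\cdot\lambda\}$ is not constant on $\mathcal C_j$.

**Lemma 5.2.** *If $j_0$ is large enough in terms of $m$ and $\delta$, there is $G_1\subset G$ with $\operatorname{vol}(G\setminus G_1)\le\delta$ such that, for $d\in G_1$:*

*(i) At every level $j\ge j_0$, the requests that are marginal or switching have total probability at most $h_j^{1/2}$.*

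*(ii) Each price coordinate is either zero throughout $\mathcal C_{j_0}$ or positive throughout $\mathcal C_{j_0}$.*

This is proved in Appendix A. We take $j_0=j_0(m,\delta)$ large enough for the estimates below, and set $n_0=4^{j_0}$.

### 5.3 Loss decomposition

*Block $j$* consists of the $3h_j^{-2}$ periods $n$ with $4^j<n\le4^{j+1}$. Write $j(n)$ for the block containing $n$. Extend the requests to an i.i.d. sequence $(z_k)_{k\ge1}$. Those with $k>T$ are fictitious and are revealed at the start.

Fix $d\in G_1$. Let $I_j$ be the cube of level $j$ containing $d$, and write $H_j=H_{I_j}$. Put
$$\chi^d(z)=\mathbb 1\{r>a\cdot\lambda(d)\},\qquad \zeta_k=\mathbb E[a\chi^d(z)]-a_k\chi^d(z_k).$$
For $n\ge n_0$, define a reference inventory and a price by
$$y_n=d+\sum_{k>n}\frac{\zeta_k}{k-1},\qquad\lambda_n=\lambda(d)+\sum_{k>n}\frac{H_{j(k)}\zeta_k}{k-1}.\tag{5}$$
Both series converge almost surely and in $L^2$. Both processes are martingales as $n$ decreases.

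A period $k$ in block $i$ is a *deviation* of a process $W$ if $|W_{k-1}-W_{4^{i+1}}|>ih_i$. Let $\mathcal A_n$ be the event that $y$ has no deviation in any period $k>n$. Define
$$\Psi(d)=\sum_{n>n_0}\mathbb E\big[\Gamma(\lambda_n;y_n)\mathbb 1_{\mathcal A_n}\big].$$
This quantity does not depend on $T$, on $b$, or on how CE breaks ties.

**Lemma 5.3.** *If $d\in G_1$ and $|b-Td|\le\sqrt T/\delta$, then $\mathrm{Loss}_T(b)\le C+\Psi(d)$.*

**Lemma 5.4.** $\int_{G_1}\Psi\le C$.

These are proved in Appendices D and E.

### 5.4 Proof of Theorem 3.1

By Lemma 5.4 and Markov's inequality, $\Psi\le C/\delta$ on $G_1$ outside a set of volume $\delta$. Let $\mathcal G_F$ be the remaining set. Its complement in $[0,1]^m$ has volume at most $(m+3)\delta$, and Lemma 5.3 bounds the loss on $\mathcal G_F$. Running the argument with $\delta/(m+3)$ in place of $\delta$ proves the theorem. ∎

## 6 Concluding Remarks

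For every bounded request distribution and almost every capacity, CE is within a constant of the optimal online policy. After a small fraction of capacities is removed, the constant is uniform over all distributions on $[0,1]^{m+1}$.

The theorem does not identify the exceptional capacities, so guarantees valid at all capacities remain necessary for systems operated at a degenerate point. We have also not optimized $C(m,\delta)$, which grows rapidly with $m$ in our proof. Finally, Lemma 4.2 uses the fact that each accept/reject request defines a hyperplane in price space. The proof therefore does not cover general menus of actions.

## Appendix A. Proofs of Lemmas 4.1 and 5.2

**Smoothing.** Obtain $\bar F_k$ from $\bar F$ by adding to every reward an independent noise with a continuous density supported on $[0,1/k]$. Define $f_k$, $X_k$ and $\Lambda_k$ from $\bar F_k$ as before. Then $f_k$ is $C^2$, $f_k\to f$ uniformly, and
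$$X_k(\lambda)=\int a\,\mathbb 1\{r>a\cdot\lambda\}\,d\bar F_k .$$
Prices in $\Lambda_k(D')$ still have norm at most $R$. We use two facts.

- **(S1)** Every limit of points of the graphs of the $X_k$, as $k\to\infty$, lies in the graph of $X$.
- **(S2)** Every pair $(\lambda,y)$ with $y\in X(\lambda)$ is such a limit.

For (S1), pass to the limit in the subgradient inequality. For (S2), let $\lambda^k$ minimize $f_k(\cdot)+y\cdot(\cdot)+\frac12|\cdot-\lambda|^2$. Then $\lambda^k\to\lambda$ and $X_k(\lambda^k)=y+\lambda^k-\lambda$.

**Proof of Lemma 4.1.** We may assume that $\varphi$ is not constant. By (S2), each $d\in Z_t$ belongs to the corresponding set for $\bar F_k$ for all large $k$. By Fatou's lemma, it suffices to treat $\bar F_k$.

The map $\Lambda_k$ is upper semicontinuous with nonempty compact convex values, so $\Lambda_k(B(d,h))$ is connected. Hence every $d\in Z_t$ lies within distance $h$ of $X_k(\{\varphi=t\})$.

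The positivity sets of an affine family of functions of dimension $p$ have VC dimension at most $p$ (Wenocur and Dudley, 1981). For any probability measure $P$, such a class can be covered by $C_ph^{-p}$ balls of radius $h$ in $L^1(P)$ (Haussler, 1995). Apply this with $p=m-1$ and $P=\bar F_k/(1+2m)$ to the sets $\{r>a\cdot\lambda\}$ with $\varphi(\lambda)=t$. It follows that $X_k(\{\varphi=t\})$ is covered by $Ch^{1-m}$ balls of radius $Ch$. Thus $\operatorname{vol}(Z_t)\le Ch$.

If $\mathbb 1\{\varphi>0\}$ is not constant on $\Lambda(B(d,h))$, then $d\in Z_t$ for all small $t>0$. Fatou's lemma gives the last claim. ∎

**Proof of Lemma 5.2.** Fix a request and a level $j$. Apply Lemma 4.1 to $\varphi(\lambda)=r-a\cdot\lambda$ with radius $j^2h_j$. The request is switching on a set of $d$ of volume at most $Cj^2h_j$.

Put $g(t)=\max\{h_j^4,|t|/j^3\}$ and $t_0=\varphi(\lambda(d))$. If the request is marginal at $d$, then $\omega_j(a)\ge g(t_0)$. So $d\in Z_t$ for all $t$ in an open interval of length $g(t_0)/2$ with endpoint $t_0$. On this interval $g\le2g(t_0)$. Since $|\varphi|\le C$ on $\Lambda(D')$,
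$$\int_{-C}^{C}\mathbb 1\{d\in Z_t\}\,\frac{dt}{g(t)}\ge\frac14 .$$
As $\int_{-C}^Cdt/g(t)\le Cj^4$, the request is marginal on a set of volume at most $Cj^6h_j$.

By Fubini's theorem and Markov's inequality, (i) fails on a set of volume at most $C\sum_{j\ge j_0}j^6h_j^{1/2}$. By Lemma 4.1 applied to the price coordinates, (ii) fails on a set of volume at most $Cj_0^2h_{j_0}$. Both bounds tend to zero as $j_0\to\infty$. ∎

## Appendix B. Proof of Lemma 4.2

**Lemma B.1.** *Let $\nu\le\mu$ be Borel measures on $\mathbb R$ with $\mu(\mathbb R)\le M$. Let $c\in(0,1)$ and $R',L\ge1$, and put*
$$\rho_t(s)=1+\sup_{s'\ge s}\frac{\mu[t-s',t+s']}{s'} .$$
*Call $t$ good if, for all $s\in(0,R']$,*
$$\min\{\nu[t-s,t],\ \nu[t,t+s]\}\ge s\,\rho_t(s)^{1-c}/L .$$
*Then the points of $[-R',R']$ that are not good have $\nu$-measure at most $C(M,R',c)/L$.*

*Proof.* A family of nondegenerate compact intervals has a countable subfamily with the same union. A finite family has a subfamily with the same union that covers no point more than twice. Hence, if two measures satisfy $\theta_1(J)\le\theta_2(J)$ for every interval $J$ in a family, then $\theta_1(\bigcup J)\le2\theta_2(\bigcup J)$.

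Let $O_0=[-2R',2R']$. For $i\ge1$, let $O_i$ be the union of the nondegenerate compact intervals $J$ with $\mu(J)\ge2^{i-3}\operatorname{vol}(J)$. Then $\operatorname{vol}(O_i)\le2^{4-i}M$.

Suppose the condition fails at $(t,s)$ with $|t|\le R'$, and let $2^i\le\rho_t(s)<2^{i+1}$. The offending one-sided interval $J$ contains $t$, lies in $O_i$, and satisfies $\nu(J)\le2^{(i+1)(1-c)}\operatorname{vol}(J)/L$. The points that are not good therefore have measure at most
$$\frac2L\sum_{i\ge0}2^{(i+1)(1-c)}\operatorname{vol}(O_i),$$
and this series converges. ∎

Choose $c$ so that $(1-c)^{-m}=6/5$. In Steps 1–3 we work with a smoothed measure, omit its index, and allow $|\lambda|\le3R$. The constants do not depend on the smoothing.

**Step 1: random bases.** Consider an $m$-tuple of requests whose consumption vectors $a_1,\dots,a_m$ are the rows of an invertible matrix $A$. Its *vertex* is $\lambda^*=A^{-1}(r_1,\dots,r_m)$.

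Let $p_a$ be the conditional reward density given $a$. Then $\nabla^2f(\lambda)=\int aa^\top p_a(a\cdot\lambda)\,d\bar F$. Apply the area formula, then the Cauchy–Binet formula, and then substitute $A\lambda=(r_1,\dots,r_m)$. For a Borel set $U$ this gives
$$\operatorname{vol}(X(U))\le\int_U\det\nabla^2f=\frac1{m!}\int|\det A|\,\mathbb 1\{\lambda^*\in U\}\,d\bar F^{\otimes m}.\tag{6}$$

Choose $\gamma>0$ so that tuples with $|\det A|<\gamma$ contribute at most $\delta/8$ to (6). For any other tuple, let $u_l$ be the unit vector orthogonal to all $a_k$ with $k\ne l$, oriented so that $a_l\cdot u_l>0$. Then $a_l\cdot u_l\ge\gamma':=\gamma m^{-m/2}$, and the dual basis is $\alpha_l=a_l/(a_l\cdot u_l)$. Partition $[0,1]^m$ into at most $C$ cells of diameter at most $\gamma'/(4m)$.

Write $\varphi=r-a\cdot\lambda^*$. The hyperplane of a request with $a\cdot u_l\ne0$ crosses the line $\{\lambda^*+tu_l\}$ at $t=\varphi/(a\cdot u_l)$. Let $\mu_l$ be the image of $\bar F$ under this crossing map. Let $\nu_l\le\mu_l$ be the part that comes from requests whose $a$ lies in the cell of $a_l$. Call the tuple *good* if, for every $l$, the point $0$ is good for $(\nu_l,\mu_l)$, with $R'=4R\sqrt m/\gamma'$.

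The $l$-th line depends only on the other $m-1$ requests. Fix them and fix a cell. Over requests in that cell, the position of the vertex on the line is distributed exactly according to the corresponding measure $\nu$. Parametrize the line by arclength from its point nearest the origin, apply Lemma B.1, and sum over cells and over $l$. The tuples with $|\lambda^*|\le R$ that are not good have measure at most $C/L$.

Take $L$ large. By inner regularity, we can keep a compact set of good tuples such that all remaining tuples with $|\lambda^*|\le R$ contribute at most $\delta/2$ to (6). Let $U$ be the set of prices of norm at most $R$ that are not vertices of kept tuples. By (6), every $x\in D$ outside a set of volume $\delta/2$ equals $X(\lambda^*)$ for the vertex $\lambda^*$ of a good tuple.

Fix such an $x$ and tuple. Let $\rho_l$ be the function $\rho_0$ of Lemma B.1 for $\mu_l$. It is nonincreasing, and
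$$\mu_l[-s',s']\le s'\rho_l(s)\qquad\text{for }s'\ge s.\tag{7}$$

**Step 2: a triangular inequality.** Let $|\lambda|\le3R$, and put $h=|X(\lambda)-x|$. Write $w=\lambda-\lambda^*=\sum_lw_lu_l$, so that $|w_l|\le R'$. Relabel so that $|w_1|\ge\dots\ge|w_m|$. Fix $k$ with $w_k\ne0$, and let $J_k$ be the interval between $0$ and $w_k/4$. We claim that
$$\nu_k(J_k)\le C\Big(h+\sum_{l<k}|w_l|\,\rho_l(|w_l|)\Big).\tag{8}$$

Split $w=w'+w''$, where $w'=\sum_{l<k}w_lu_l$. We have
$$x-X(\lambda)=\int a\,\sigma\,d\bar F,\qquad\sigma=\mathbb 1\{\varphi>0\}-\mathbb 1\{\varphi>a\cdot w\}.$$
Let $\mathcal E=\{|\varphi|\le|a\cdot w'|\}$. Apart from the null set $\{\varphi=0\}$, each request in $\mathcal E$ crosses some line $l<k$ within distance $m|w_l|$ of the vertex. By (7),
$$\bar F(\mathcal E)\le m\sum_{l<k}|w_l|\rho_l(|w_l|).$$

Outside $\mathcal E$, if $\sigma\ne0$, then $\sigma$ is the sign of $a\cdot w$ and $|a\cdot w'|<|\varphi|\le|a\cdot w|$. Hence $\sigma\,a\cdot w''\ge0$ outside $\mathcal E$.

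Now take a request outside $\mathcal E$ that is counted by $\nu_k(J_k)$, and put $\kappa=a_k\cdot u_k\ge\gamma'$. Since $|w''|\le m|w_k|$, the bound on the cell diameter gives
$$\frac{a\cdot w''}{w_k}\ge\frac{3\kappa}4,\qquad0<\frac{\varphi}{w_k}\le\frac{5\kappa}{16}.$$
As $|a\cdot w'|<|\varphi|$, the number $\varphi$ lies strictly between $0$ and $a\cdot w$. Thus $\sigma\,a\cdot w''\ge\frac34\gamma'|w_k|$. Combining the three cases,
$$m|w_k|h\ \ge\ (x-X(\lambda))\cdot w''\ \ge\ \tfrac34\gamma'|w_k|\big(\nu_k(J_k)-\bar F(\mathcal E)\big)-m^{3/2}|w_k|\bar F(\mathcal E).$$
This proves (8).

**Step 3: solving the inequality.** For $k=1$, goodness and (8) give $|w_1|\le Ch$. This is (a).

For (b), let $0<s\le|w_k|$ and put $\theta=h/s$. By (a), $\theta\ge1/C$. Set $s_l=|w_l|$ for $l<k$ and $s_k=s$, and define $M_l=s_l\rho_l(s_l)/h$. By goodness and monotonicity of $\rho_l$, for $l\le k$,
$$\nu_l(J_l)\ge\frac{s_l\,\rho_l(s_l)^{1-c}}{4L}\ge\frac{h\,M_l^{1-c}\,\theta^{-c}}{4L}.$$
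So (8) yields
$$M_l^{1-c}\le C\theta^c\Big(1+\sum_{i<l}M_i\Big).$$
By induction, $M_l\le C\theta^{(1-c)^{-l}-1}$. Therefore $\rho_k(s)=\theta M_k\le C\theta^{6/5}$. For $|s'|\ge s$, (7) now gives
$$|X(\lambda^*+s'u_k)-x|\le\sqrt m\,\mu_k[-|s'|,|s'|]\le C|s'|\theta^{6/5}.$$
This is (b).

**Step 4: removing the smoothing.** Outside a subset of $D$ of volume at most $\delta/2$, a point $x$ has these properties for infinitely many of the smoothed measures. Along a subsequence, its vertices and bases converge. By (S1), the limit vertex $\lambda(x)$ lies in $\Lambda(x)$.

Given $|\lambda|\le2R$ and $y\in X(\lambda)$, approximate $(\lambda,y)$ as in (S2). Property (a) passes to the limit, and it implies that the dual price at $x$ is unique. For (b), apply the smoothed statement with values $s^{(k)}\le s$ tending to $s$. The resulting points are bounded, so a subsequence converges, and (S1) places the limit in $X(\lambda(x)+s'u_l)$. Passing to a compact subset gives $G$. ∎

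## Appendix C. Proof of Lemma 5.1

Choose $j_1$ so that $7I\subset D'$ and $14\sqrt mK^2h_j\le R$ for all cubes $I$ of level $j\ge j_1$.

Let $N_I(e)$ be the Lipschitz constant of $e\cdot\lambda(\cdot)$ on $G\cap7I$, taken to be zero if this set is a single point. It is a seminorm in $e$, it is at most $K|e|$, and it decreases as $I$ shrinks. With the convention $0/0=0$, define
$$\|w\|_I=\sup_{|e|=1}\frac{|e\cdot w|}{N_I(e)^{3/4}} .$$
Then $|w|\le K^{3/4}\|w\|_I$, and $\|\cdot\|_I$ increases as $I$ shrinks.

Let $x^\circ$ be a nearest point of $G$ to $x$ in the sup norm, chosen in a Borel way. Put $\bar\lambda(x)=\lambda(x^\circ)$. If $x\in3I$, then $x^\circ\in7I$. Let $A_I$ be the least-squares affine fit to $\bar\lambda$ on $3I$. The fit is linear in the data and preserves constants. Hence, for $x\in3I$,
$$|e\cdot(\bar\lambda(x)-A_I(x))|+h_j|H_I^\top e|\ \le\ C\operatorname{osc}_{G\cap7I}\big(e\cdot\lambda(\cdot)\big)\ \le\ Ch_jN_I(e).\tag{9}$$
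This proves (iii).

**Step 1: the gap at points of $G$.** We construct Borel functions $\beta_j\ge0$ on $G$, with $\sum_j\beta_j\le C$ pointwise, such that for every cube $I$ of level $j$,
$$\Gamma(\lambda(x)+w;x)\le C\|w\|_I^2+h_j^2\beta_j(x)\qquad(x\in G\cap7I,\ w\in\mathbb R^m).\tag{10}$$

Fix $x\in G$ and an index $l$ of its frame. Let $S_j$ be the set of points of $G$ within sup-distance $7h_j$ of $x$. Its diameter is at most $\Delta=14\sqrt mh_j$. Let $\varepsilon_j\le K^2$ be the Lipschitz constant of $\alpha_l\cdot\lambda(\cdot)$ on $S_j$. The sequence $\varepsilon_j$ is nonincreasing. We claim that, if $\varepsilon=\varepsilon_j>0$, then
$$\Gamma(\lambda(x)+su_l;x)\le C\varepsilon^{-3/2}s^2\qquad\text{for }|s|\ge\varepsilon\Delta/(4m).\tag{11}$$

Choose distinct $x',x''\in S_j$ at which the difference quotient of $\alpha_l\cdot\lambda(\cdot)$ is at least $\varepsilon/2$. In the frame $(u'_k)$ at $x'$, write
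$$\lambda(x'')-\lambda(x')=|x''-x'|\sum_kt_ku_k',\qquad|t_k|\le K^2 .$$
For some $k$ we have $|t_k||\alpha_l\cdot u'_k|\ge\varepsilon/(2m)$, and so $|t_k|\ge\varepsilon/C$.

Put $\lambda'=\lambda(x')+|t_k|\Delta\,u'_k$, so that $|\lambda'|\le2R$. Apply Lemma 4.2(b) at $x'$ with $y=x''$. It shows that $X(\lambda')$ has a point within $K\Delta|t_k|^{-1/5}$ of $x'$. Hence both $X(\lambda')$ and $X(\lambda(x'))$ have points within $Ch_j\varepsilon^{-1/5}$ of $x$.

The $\alpha_l$-coordinates of $\lambda'$ and $\lambda(x')$ differ by at least $\varepsilon\Delta/(2m)$. One of them therefore differs from that of $\lambda(x)$ by at least $\varepsilon\Delta/(4m)$. Now apply Lemma 4.2(b) at $x$. For $|s|\ge\varepsilon\Delta/(4m)$, the set $X(\lambda(x)+su_l)$ has a point whose distance from $x$ is at most
$$C|s|\,\varepsilon^{-36/25}\le C|s|\,\varepsilon^{-3/2}.$$
Then (4) gives (11).

Let $j^*\in[j,\infty]$ be the supremum of the levels $i$ with $\lfloor\log_2\varepsilon_i\rfloor=\lfloor\log_2\varepsilon_j\rfloor$, and put $h_\infty=0$. The gap in (11) is nondecreasing in $|s|$ on each half-line. Applying (11) at the levels from $j$ to $j^*$ gives, for all $s$,
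$$\Gamma(\lambda(x)+su_l;x)\le C\varepsilon_j^{-3/2}s^2+C\varepsilon_j^{1/2}h_{j^*}^2.\tag{12}$$
Summing first within each dyadic range of $\varepsilon_j$, and then over the ranges, shows that
$$\sum_j\varepsilon_j^{1/2}(h_{j^*}/h_j)^2\le C .$$

If $x\in7I$, then $G\cap7I\subset S_j$. So $|\alpha_l\cdot w|\le C\varepsilon_j^{3/4}\|w\|_I$ whenever $\|w\|_I$ is finite. In particular, $\alpha_l\cdot w=0$ if $\varepsilon_j=0$. By convexity,
$$\Gamma(\lambda(x)+w;x)\le\frac1m\sum_l\Gamma\big(\lambda(x)+m(\alpha_l\cdot w)u_l;\,x\big).$$
Together with (12), this proves (10). Take $\beta_j(x)$ to be the least value for which (10) holds. For each cube this is a supremum of continuous functions of $x$, so $\beta_j$ is Borel.

**Step 2: the square function.** Write $h_I$ for the side of $I$. We show that
$$\sum_Ih_I^{-2}\int_{3I}\|\bar\lambda-A_I\|_I^2\le C.\tag{13}$$

We use Dorronsoro's theorem (Dorronsoro, 1985) in its dyadic form. If $g:\mathbb R^m\to\mathbb R$ is $1$-Lipschitz and $I_0$ is a dyadic cube, then
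$$\sum_{I\subset I_0}h_I^{-2}\inf_{A\text{ affine}}\int_{3I}|g-A|^2\le C_m\operatorname{vol}(I_0).\tag{14}$$
Our cubes meet $G$, so $|x-x^\circ|\le Ch_I$ on $3I$. Summing a geometric series at each $x$ gives
$$\sum_{I\subset I_0}h_I^{-2}\int_{3I}|x-x^\circ|^2\,dx\le C\operatorname{vol}(I_0).\tag{15}$$

Fix $\eta=2^{-i}$ with $i\ge0$, and consider the norms $N_I^\eta(e)=N_I(e)+\eta|e|$. Their unit balls grow as $I$ shrinks, and have volumes between $1/C$ and $C\eta^{-m}$. Group the cubes by the integer part of the base-two logarithm of this volume. There are at most $C(1+i)$ groups.

The maximal cubes of a group are disjoint. Let $I_0$ be one of them, and let $I\subset I_0$ belong to the same group. The two unit balls are nested, with volume ratio at most $2$. The larger then lies in the $2m$-fold dilate of the smaller, as one sees by forming a double cone over a central section. Hence $N^\eta_{I_0}\le2mN_I^\eta$.

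Take an Auerbach basis $e_1,\dots,e_m$ for $N^\eta_{I_0}$. Thus each $e_k$ has norm one, and every $e$ has coefficients at most $N^\eta_{I_0}(e)$ in absolute value. The function $e_k\cdot\lambda(\cdot)$ is $1$-Lipschitz on $G\cap7I_0$, so it extends to a $1$-Lipschitz function $g_k$ on $\mathbb R^m$. On $3I$ we have $|e_k\cdot\bar\lambda(x)-g_k(x)|\le|x-x^\circ|$. Moreover, $e_k\cdot A_I$ is the least-squares fit to $e_k\cdot\bar\lambda$. Apply (14) and (15), and sum over $k$, over maximal cubes and over groups:
$$\sum_Ih_I^{-2}\int_{3I}\ \sup_{e\ne0}\Big(\frac{e\cdot(\bar\lambda-A_I)}{N_I^\eta(e)}\Big)^2\le C(1+i).\tag{16}$$

If $|e|=1$ and $N_I(e)>0$, then some $\eta=2^{-i}$ satisfies $\eta\le N_I(e)\le2K\eta$. For this $\eta$,
$$N_I(e)^{-3/2}\le C\eta^{1/2}N_I^\eta(e)^{-2}.$$
If $N_I(e)=0$, then $e\cdot(\bar\lambda-A_I)=0$ on $3I$ by (9). Multiplying (16) by $2^{-i/2}$ and summing over $i$ proves (13).

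**Step 3: conclusion.** For a large constant $C'$, define
$$E_j(x)=C'\sum_{I\text{ of level }j}\mathbb 1_{3I}(x)\Big[\frac{\|\bar\lambda(x)-A_I(x)\|_I^2+|x-x^\circ|^2}{h_j^2}+\beta_j(x^\circ)\Big].$$
By (9) and Step 1, $E_j\le C$. By (13), (15) and Step 1, $\sum_j\int E_j\le C$. Property (ii) is immediate.

For $x\in3I$, inequality (3) and Lemma 4.2(a) at $x^\circ$ give
$$\Gamma(\lambda;x)\le\Gamma(\lambda;x^\circ)+\big(|\lambda-\bar\lambda(x)|+K|x-x^\circ|\big)|x-x^\circ| .$$
Applying (10) at $x^\circ$, the bound $|w|\le C\|w\|_I$ and the triangle inequality proves (i).

For (iv), write $A_{I'}-A_I=(\bar\lambda-A_I)-(\bar\lambda-A_{I'})$. The vector $(H_{I'}-H_I)w$ is the average of this affine map over $I'$ against a scalar kernel bounded by $C|w|/h_j$. The triangle and Cauchy–Schwarz inequalities give the bound. ∎

## Appendix D. Proof of Lemma 5.3

Since $\mathrm{Loss}_T(b)\le T$, we may assume $T>n_0$. Then every coordinate of $b$ is at most $2T$.

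Let $\chi_n\in\{0,1\}$ be the randomized decision of CE before the feasibility check. Write $\mathbb E_n$ for the conditional expectation given everything before period $n$, and put $c_n=\mathbb E_n[a_n\chi_n]$. Define a martingale by $x_k=b/T$ for $k\ge T$ and
$$x_{n-1}=x_n+\frac{c_n-a_n\chi_n}{n-1}.$$

**Step 1: stopping.** Call period $n$ *active* if $n_0<n\le T$ and neither $x$ nor $y$ has a deviation in a period $k>n$. This is known before $z_n$ arrives. The active periods are $T,\dots,\tau+1$ for a stopping time $\tau$, where $\tau=T$ if there are none.

By the maximal Azuma–Hoeffding inequality, block $i$ contains a deviation with probability at most $Ce^{-i^2/C}$. Hence
$$\mathbb E\tau\le n_0+C\sum_i4^{i+1}e^{-i^2/C}\le C .$$

Let $n$ be active and in block $j$. Up to index $n-1$, all displacements of $x$ and $y$ from the start of a block $i\ge j$, within that block, are at most $2ih_i$. So, for $k\ge n-1$,
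$$|x_k-d|+|y_k-d|+|\lambda_k-\lambda(d)|\le Cjh_j<j^2h_j.\tag{17}$$
By Lemma 5.1(iii), block $i$ changes $a\cdot\lambda_k$ by at most $Ci\min\{\omega_j(a),h_i\}$. Split the sum over $i\ge j$ at $i=5j$. For all $a\in[0,1]^m$ we obtain
$$|a\cdot(\lambda-\lambda(d))|\le j^3\max\{\omega_j(a),h_j^4\}\qquad\text{for }\lambda\in\mathcal C_j\cup\{\lambda_n,\lambda_{n-1}\}.\tag{18}$$

**Step 2: the dynamics of CE.** Call a resource *slack* if its price vanishes on $\mathcal C_{j_0}$. By Lemma 5.1(iii), the slack coordinates of every $\lambda_n$ are zero. We claim that, for $\tau\le n\le T$,
$$b_n/n=x_n+s_n,$$
where $s_n\ge0$ is supported on the slack resources.

This holds at $n=T$. Suppose it holds for an active $n$, and take $\lambda'\in\Lambda(x_n)$. Then
$$v(b_n/n)\le f(\lambda')+\lambda'\cdot b_n/n=v(x_n)\le v(b_n/n).$$
So $\lambda'$ is dual optimal at $b_n/n$. By complementary slackness and Lemma 5.2(ii), $c_n$ agrees with $b_n/n$ on the non-slack resources. Also, almost surely, $\chi_n$ follows the sign of $r_n-a_n\cdot\lambda'$ whenever this is nonzero. The request always fits, since each coordinate of $b_n$ is at least $n\delta/2\ge1$. The claim follows with $s_{n-1}=s_n+(b_n/n-c_n)/(n-1)$.

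For active $n$ we have thus shown that
$$\mathbb E_n[r_n\chi_n]=v(x_n),\qquad\lambda_n\cdot c_n=\lambda_n\cdot x_n.\tag{19}$$
Moreover, in every active period $k>4^j$, we have $\chi_k=\chi^d(z_k)$ whenever $z_k$ is firm at level $j\ge j_0$.

**Step 3: duality.** Take any feasible non-anticipating policy, with decisions $\tilde\chi_n$, and run it on the same requests. Before each active period $n$, let it discard all inventory above $2n-2$. This does not affect feasibility, because $2n-2\ge n$. Its inventory $\tilde b_n$ before discarding lies in $[0,2n]^m$, and the discarded vector $o_n$ lies in $[0,2]^m$. We have
$$\lambda_{n-1}\cdot\tilde b_{n-1}-\lambda_n\cdot\tilde b_n=-\lambda_{n-1}\cdot a_n\tilde\chi_n-\lambda_n\cdot o_n+(\lambda_{n-1}-\lambda_n)\cdot(\tilde b_n-o_n).$$
The last term has conditional mean zero. The same identity holds for CE, with nothing discarded.

Put $\ell_n(\lambda)=(r_n-a_n\cdot\lambda)^+-(r_n-a_n\cdot\lambda)\chi_n$. Sum both identities over the active periods and subtract. The competing policy earns at most $\tau$ afterwards, so its advantage over CE is at most
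$$\mathbb E\big[\tau+\lambda_\tau\cdot(b_\tau-\tilde b_\tau)\big]+\mathbb E\sum_{n\text{ active}}\Big[\ell_n(\lambda_{n-1})+2\sum_i(\lambda_n)_i^-\Big].\tag{20}$$
If $\tau=T$, then $b_\tau=\tilde b_\tau$. Otherwise $\lambda_\tau$ and $x_\tau$ are bounded by (17), and $\lambda_\tau\cdot b_\tau=\tau\lambda_\tau\cdot x_\tau$. The first expectation in (20) is therefore at most $C\,\mathbb E\tau\le C$.

Let $n$ be active and in block $j$. We bound $\ell_n(\lambda_{n-1})-\ell_n(\lambda_n)$ according to the class of $z_n$:

- If $z_n$ is firm, both terms vanish by (18).
- If $z_n$ is tied, the difference is at most $2j^3h_j^4$ by (18).
- If $z_n$ is marginal, the difference is at most $C|\lambda_{n-1}-\lambda_n|\le Ch_j^2$.

By Lemma 5.2(i) and (19), the conditional mean of the summand in (20) is at most $\Gamma(\lambda_n;x_n)+Ch_j^{5/2}$. Block $j$ has $3h_j^{-2}$ periods, so
$$\mathrm{Loss}_T(b)\le C+\mathbb E\sum_{n\text{ active}}\Gamma(\lambda_n;x_n).\tag{21}$$

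**Step 4: replacing $x_n$ by $y_n$.** Fix $n\le T$ in block $j$. On the event that $n$ is active, choose $\lambda'\in\Lambda(x_n)$ and put $w=\lambda_n-\lambda'$. Put $w=0$ otherwise. On the active event, (3) gives
$$\Gamma(\lambda_n;x_n)\le\Gamma(\lambda_n;y_n)+w\cdot(x_n-y_n).$$
Lemma 4.2(a) and orthogonality of martingale increments give $\mathbb E|w|^2\le Ch_j^2$.

By Step 2, on the active event,
$$x_n-y_n=(x_T-y_T)+Y^{\rm mar}+Y^{\rm tie}.$$
Here $Y^{\rm mar}$ is the sum, over active periods $k>n$, of the conditionally centered variables
$$\frac{a_k\,(\chi^d(z_k)-\chi_k)}{k-1}\,\mathbb 1\{z_k\text{ is marginal at level }j\}.$$
The martingale $Y^{\rm tie}$ is defined in the same way with tied requests. We have $\mathbb E|x_T-y_T|^2\le C/T$, and Lemma 5.2(i) gives $\mathbb E|Y^{\rm mar}|^2\le Ch_j^{5/2}$.

Let $\mathcal K$ be the closed symmetric convex hull of the consumption vectors of the tied requests. By John's theorem, its gauge is within a factor $\sqrt m$ of a Euclidean norm on its span. Hence the gauge of $Y^{\rm tie}$ has second moment at most $Ch_j^2$. By (18), $|w\cdot a|\le2j^3h_j^4$ for all $a\in\mathcal K$. Altogether,
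$$\mathbb E|w\cdot(x_n-y_n)|\le C\big(h_jT^{-1/2}+h_j^{9/4}+j^3h_j^5\big).$$
These bounds sum to at most $C$ over $n\le T$. The active event is contained in $\mathcal A_n$ and $\Gamma\ge0$, so (21) proves the lemma. ∎

## Appendix E. Proof of Lemma 5.4

Fix a level $j\ge j_0$, a period $n$ in block $j$, and a cube $I$ of level $j$. Choose $d_I\in G\cap I$. Let $S$ be the sum $\sum_{k>n}\zeta_k/(k-1)$ formed with the rule $\chi^{d_I}$. Let $Q$ be the least nonnegative integer with $|S|\le2^Qh_j$. Neither $S$ nor $Q$ depends on the point $d\in I$. By Hoeffding's inequality,
$$\mathbb P(Q=q)\le\pi_q:=C\exp(-4^q/C).$$

**Step 1: a common walk on the cube.** Take $d\in G_1\cap I$ and put $y'=d+S$. The rules $\chi^d$ and $\chi^{d_I}$ differ only on switching requests. Hence
$$\mathbb E|y_n-y'|^2\le Ch_j^{5/2}.\tag{22}$$

On $\mathcal A_n$, parts (iii) and (iv) of Lemma 5.1 show that $|y_n-d|$, $|\lambda_n-\lambda(d)|$ and $\|\lambda_n-\lambda(d)\|_I$ are at most $Cjh_j$. Parts (i) and (ii) then give $\Gamma(\lambda_n;d)\le Cj^2h_j^2$. By (3) and Lemma 4.2(a), also $\Gamma(\lambda_n;y_n)\le Cj^2h_j^2$.

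Let $\mathcal B=\mathcal A_n\cap\{|y_n-y'|\le h_j\}$. Use this crude bound on $\mathcal A_n\setminus\mathcal B$, and use (3) on $\mathcal B$. With (22), we get
$$\mathbb E\big[\Gamma(\lambda_n;y_n)\mathbb 1_{\mathcal A_n}\big]\le\mathbb E\big[\Gamma(\lambda_n;y')\mathbb 1_{\mathcal B}\big]+Cj^2h_j^{9/4}.\tag{23}$$

**Step 2: the price error.** On $\mathcal B\cap\{Q=q\}$ we have $2^q\le Cj$. So $i=j-q$ is at least $j_1$, and $y'\in3I_i$. Let $\Delta_l$ be the contribution of block $l$ to $y_n-d$. By (5),
$$\lambda_n-A_{I_i}(y')=\big(\lambda(d)-A_{I_i}(d)\big)+\sum_{l\ge j}(H_l-H_i)\Delta_l+H_i(y_n-y').\tag{24}$$

Let $\gamma_p(d)^2$ be the average of $E_p+E_{p+1}$ over $I_{p+1}$. By Lemma 5.1(iv),
$$\|(H_l-H_i)\Delta_l\|_{I_i}\le C|\Delta_l|\sum_{p=i}^{l-1}\gamma_p(d).$$
Since $\mathbb E|\Delta_l|^4\le Ch_l^4$, we have $\mathbb E[|\Delta_l|^2\mathbb 1\{Q=q\}]\le C\pi_q^{1/2}h_l^2$. By the Minkowski and Cauchy–Schwarz inequalities, the $\|\cdot\|_{I_i}$-norm of the middle term of (24) has second moment on $\{Q=q\}$ at most
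$$C\pi_q^{1/2}\Big(\sum_{p\ge i}h_p\gamma_p(d)\Big)^2\le C\pi_q^{1/2}h_i^2\sum_{p\ge i}2^{i-p}\gamma_p(d)^2 .$$

Define $\Theta_i(d)=E_i(d)+\sum_{p\ge i}2^{i-p}\gamma_p(d)^2$. Then $\sum_i\int_G\Theta_i\le C$. Parts (i)–(iii) of Lemma 5.1, together with (22) and (24), give
$$\mathbb E\big[\Gamma(\lambda_n;y')\mathbb 1_{\mathcal B}\big]\le Ch_j^{5/2}+Ch_j^2\sum_{q=0}^{j-j_1}4^q\Big(\pi_q^{1/2}\Theta_{j-q}(d)+\mathbb E\big[\mathbb 1\{Q=q\}E_{j-q}(d+S)\big]\Big).\tag{25}$$

**Step 3: integration.** Because $S$ does not depend on $d\in I$, the last expectation in (25) integrates over $I$ to at most $\pi_q\int_{3I_{j-q}}E_{j-q}$. Each point of $\mathbb R^m$ lies in $3I_{j-q}$ for at most $C2^{qm}$ cubes $I$ of level $j$.

Integrate (23) and (25), and sum over the cubes of level $j$, the $3h_j^{-2}$ periods of block $j$, and all $j\ge j_0$. This yields
$$\int_{G_1}\Psi\le C\sum_jj^2h_j^{1/4}+C\sum_{q\ge0}2^{q(m+2)}\pi_q^{1/2}\sum_{i\ge j_1}\Big(\int_G\Theta_i+\int E_i\Big)\le C .\qquad∎$$
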